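# A Short Proof of the Component-Wise MDP Error Bound for Condition-Based Maintenance of Multi-Component Systems with Economic Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shared setup cost couples the replacement decisions in a multi-component system and makes exact optimization impractical for large systems. The Component-Wise Markov Decision Process (CW-MDP) of Bansal, Chen and Zhou approximates the optimal Q-function by a sum of single-component Q-functions. For $M$ finite-state components, setup cost $C_s\ge0$ and discount factor $0<\gamma<1$, their main theorem bounds the error by $\gamma(M-1)C_s/(M(1-\gamma))$. We give a short proof of this theorem. The component values add up to the exact optimal value of the same system when each replacement is charged $C_s/M$ for setup. The bound then follows by comparing two setup charges along one trajectory. The proof also shows that the error is nonnegative, and an example shows that the constant cannot be lowered. The companion bounds for the Adjusted CW-MDP (ACW-MDP) are recovered in a slightly stronger form.

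**Keywords:** Condition-Based Maintenance, Multi-Component System, Markov Decision Process, Cost Allocation

## 1 Introduction

Sending a crew to a wind farm or stopping a production line incurs a cost however many parts are then replaced. Condition-based maintenance (CBM) decisions for different components are therefore linked, even when the components degrade independently. The problem can be written as a Markov decision process (MDP), but its size is exponential in the number of components, which confines exact methods to small systems (Andersen et al., 2022).

Bansal et al. (2025) address this difficulty with CW-MDP, which solves one small MDP per component. Their main theorem, Proposition 1 of that paper, bounds the distance between the sum of the component Q-functions and the optimal system Q-function. Their proof, the only earlier one we know, follows the iterates of value iteration. It compares the component-level and system-level Bellman operators by converting inconsistent combinations of component actions into consistent ones. It then adds a contraction estimate, unrolls the resulting recursion and passes to the limit.

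Separable approximations have a long history in neighboring fields. In inventory control, Atkins and Iyogun (1988) bound the optimal joint replenishment cost from below by allocating the joint ordering cost among the items, and Viswanathan (2007) computes the best bound of this kind. For weakly coupled MDPs, Lagrangian relaxation gives a value function that splits over subproblems (Hawkins, 2003; Adelman and Mersereau, 2008). El Shar and Jiang (2023) state the corresponding bound for Q-functions.

In this work, we observe that CW-MDP is a cost allocation in the sense of Atkins and Iyogun, and that its error bound follows directly from this fact. When $k\ge1$ components are replaced, the true setup charge is $C_s$ and the allocated charge is $kC_s/M$. The two differ by at most $(M-1)C_s/M$ per period, and the constant in the theorem is this amount discounted over all periods after the first. No comparison of operators, conversion of actions or error recursion is needed.

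The tools are standard. We verify separability by adding Bellman equations, as in Adelman and Mersereau (2008, Proposition 1). Comparing two rewards under the same dynamics is the easy case of the simulation lemma (Kearns and Singh, 2002). Both steps are carried out in full below, and our contribution is the reduction of the theorem to them. The only result we import is Bellman's characterization of the optimal value, which the original proof also uses.

Section 2 sets up the maintenance problem, and Section 3 recalls the two component-wise methods. Section 4 proves the error bounds. Section 5 shows that the main bound is attained, and Section 6 concludes.

## 2 Problem Formulation

We use the model of Bansal et al. (2025). There are $M\ge1$ components, which need not be identical. Component $i$ has a state $s_i\in\{1,\dots,L_i\}$, where $1$ means new and $L_i$ means failed. In each period it is retained ($a_i=0$) or replaced ($a_i=1$). A failed component must be replaced, so the action set $\mathcal A_i(s_i)$ is $\{1\}$ if $s_i=L_i$ and $\{0,1\}$ otherwise. With preventive and corrective replacement costs $0\le C_m<C_b$, the component reward is

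$$
r_i(s_i,a_i)=\begin{cases}-C_m a_i & s_i<L_i,\\ -C_b & s_i=L_i.\end{cases}\tag{1}
$$

The next state is drawn from $T_i(\cdot\mid s_i,a_i)$. A replaced component makes its transition from the new state, so $T_i(\cdot\mid s_i,1)=T_i(\cdot\mid 1,0)$.

The system has state $\mathbf s=(s_1,\dots,s_M)$, action set $\mathcal A(\mathbf s)=\prod_i\mathcal A_i(s_i)$ and transition law $T(\mathbf s'\mid\mathbf s,\mathbf a)=\prod_iT_i(s_i'\mid s_i,a_i)$. A setup cost $C_s\ge0$ is paid in every period with a replacement, so the system reward is

$$
R(\mathbf s,\mathbf a)=\sum_{i=1}^M r_i(s_i,a_i)-C_s\max_i a_i.\tag{2}
$$

Throughout, $0<\gamma<1$, since the bounds are undefined at $\gamma=1$. Maximizing over stationary policies $\pi$, define

$$
V^*(\mathbf s)=\max_\pi E\Big[\sum_{t=0}^\infty\gamma^tR(\mathbf s_t,\pi(\mathbf s_t))\,\Big|\,\mathbf s_0=\mathbf s\Big],\tag{3}
$$

$$
Q^*(\mathbf s,\mathbf a)=R(\mathbf s,\mathbf a)+\gamma E[V^*(\mathbf s')\mid\mathbf s,\mathbf a].\tag{4}
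$$

We use one textbook fact (Puterman, 2014, Section 6.2).

**Result 1.** *In any MDP with finitely many states and actions, reward $R$ and discount factor $0<\gamma<1$, the optimal value function (3) is the unique solution of the Bellman equation*

$$
V(\mathbf s)=\max_{\mathbf a\in\mathcal A(\mathbf s)}\big\{R(\mathbf s,\mathbf a)+\gamma E[V(\mathbf s')\mid\mathbf s,\mathbf a]\big\}.
$$

## 3 Component-Wise Solutions for CBM of Multi-Component Systems

The definitions in this section are due to Bansal et al. (2025). Each component has the extended action space $\mathcal A^e=\{(0,0),(0,1),(1,1)\}$. In the action $(u,v)$, which they denote by $a_{u,v}$, the entry $u$ indicates a replacement and $v$ indicates payment of a share of the setup cost. The action has transition law $T_i(\cdot\mid s_i,u)$ and reward

$$
R_I(s_i,(u,v))=r_i(s_i,u)-\frac{C_s}{M}v,\tag{5}
$$

except that in the failed state all three actions act as $(1,1)$. The *valid combination* corresponding to a system action $\mathbf a\in\mathcal A(\mathbf s)$ is

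$$
\alpha_i=\big(a_i,\ \max_j a_j\big),\qquad i=1,\dots,M.\tag{6}
$$

### 3.1 CW-MDP: Component-Wise Markov Decision Process

CW-MDP optimizes each component separately. The optimal Q-function and value function of component $i$ satisfy

$$
Q_i^c(s_i,\alpha)=R_I(s_i,\alpha)+\gamma E[V_i^c(s_i')\mid s_i,\alpha],\qquad V_i^c(s_i)=\max_{\alpha\in\mathcal A^e}Q_i^c(s_i,\alpha).\tag{7}
$$

### 3.2 ACW-MDP: Adjusted Component-Wise Markov Decision Process

ACW-MDP replaces the maximum by the Boltzmann average $\mathrm{bolt}_\lambda(x)=\sum_jx_je^{\lambda x_j}/\sum_je^{\lambda x_j}$, where $\lambda>0$. Starting from arbitrary values $V^{c'}_{i,0}$, it iterates

$$
Q^{c'}_{i,t}(s_i,\alpha)=R_I(s_i,\alpha)+\gamma E[V^{c'}_{i,t}(s_i')\mid s_i,\alpha],\qquad V^{c'}_{i,t+1}(s_i)=\mathrm{bolt}_\lambda\big(Q^{c'}_{i,t}(s_i,\cdot)\big).\tag{8}
$$

## 4 Error Bounds for CW-MDP and ACW-MDP

The following proposition is the main theorem of Bansal et al. (2025), with the sign of the error added.

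**Proposition 1.** *Let $C_s\ge0$ and $0<\gamma<1$. For every state $\mathbf s$ and every action $\mathbf a\in\mathcal A(\mathbf s)$, with valid combination $(\alpha_1,\dots,\alpha_M)$,*

$$
0\le\sum_{i=1}^MQ_i^c(s_i,\alpha_i)-Q^*(\mathbf s,\mathbf a)\le\gamma\frac{M-1}{M(1-\gamma)}C_s.\tag{9}
$$

**Proof:** Let $W(\mathbf s)=\sum_iV_i^c(s_i)$, and let $\widetilde R$ be the reward (2) with the maximum of the $a_i$ replaced by their mean.

*Step 1: $W$ is the optimal value of the system under $\widetilde R$.* The action $(0,1)$ has the same transitions as $(0,0)$ and no greater reward. Dropping it from the maximum in (7) leaves

$$
V_i^c(s_i)=\max_{a_i\in\mathcal A_i(s_i)}\Big\{r_i(s_i,a_i)-\frac{C_s}{M}a_i+\gamma E[V_i^c(s_i')\mid s_i,a_i]\Big\}.
$$

These $M$ maxima are over separate variables, so their sum is

$$
W(\mathbf s)=\max_{\mathbf a\in\mathcal A(\mathbf s)}\big\{\widetilde R(\mathbf s,\mathbf a)+\gamma E[W(\mathbf s')\mid\mathbf s,\mathbf a]\big\}.
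$$

This is the Bellman equation for $\widetilde R$, and Result 1 gives the claim.

*Step 2: Compare the charges.* In a period with $k$ replacements, $\widetilde R-R$ equals $0$ if $k=0$ and $(M-k)C_s/M$ if $1\le k\le M$. Along any trajectory, the discounted sum of these differences therefore lies between $0$ and $(M-1)C_s/(M(1-\gamma))$. The two problems have the same policies and dynamics, so taking expectations and maximizing each return over policies gives

$$
0\le W-V^*\le\frac{M-1}{M(1-\gamma)}C_s.\tag{10}
$$

*Step 3: Pass to Q-functions.* By (5) and (6), the rewards of the $\alpha_i$ add up to $R(\mathbf s,\mathbf a)$, and $\alpha_i$ moves component $i$ as $a_i$ does. Summing (7) and subtracting (4) yields

$$
\sum_iQ_i^c(s_i,\alpha_i)-Q^*(\mathbf s,\mathbf a)=\gamma E[W(\mathbf s')-V^*(\mathbf s')\mid\mathbf s,\mathbf a].\tag{11}
$$

Now (9) follows from (10). □

The same proof covers two extensions. First, the sums in Steps 1 and 3 use only linearity of expectation. The component transitions may thus be correlated, provided that the $i$th marginal of $T(\cdot\mid\mathbf s,\mathbf a)$ is still $T_i(\cdot\mid s_i,a_i)$. Second, the equal shares $C_s/M$ may be replaced by $w_iC_s$, where $w_i\ge0$ and $\sum_iw_i=1$. The mean in $\widetilde R$ becomes $\sum_iw_ia_i$, and the factor $(M-1)/M$ becomes $1-\min_iw_i$.

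We next recover the ACW-MDP bounds, Propositions 2–4 of Bansal et al. (2025). This part is not needed for Proposition 1. It follows the usual analysis of Boltzmann value iteration (Pan et al., 2019) and keeps track of the sign of the error, as Song et al. (2019) do. We use upper limits because convergence of (8) is not guaranteed.

**Proposition 2.** *Let $C_s\ge0$, $0<\gamma<1$, $\lambda>0$ and $\varepsilon=2/(e\lambda)$. For any initial values in (8) and every component $i$,*

$$
\limsup_{t\to\infty}\|V^{c'}_{i,t}-V_i^c\|_\infty\le\frac{\varepsilon}{1-\gamma},\qquad\limsup_{t\to\infty}\|Q^{c'}_{i,t}-Q_i^c\|_\infty\le\frac{\gamma\varepsilon}{1-\gamma}.\tag{12}
$$

*Moreover, with $\alpha_i$ given by (6),*

$$
\limsup_{t\to\infty}\max_{\mathbf s}\max_{\mathbf a\in\mathcal A(\mathbf s)}\Big|\sum_{i=1}^MQ^{c'}_{i,t}(s_i,\alpha_i)-Q^*(\mathbf s,\mathbf a)\Big|\le\frac{\gamma}{1-\gamma}\max\Big\{M\varepsilon,\ \frac{M-1}{M}C_s\Big\}.\tag{13}
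$$

**Proof:** For $x\in\mathbb R^3$, put $d_j=\max x-x_j$. One $d_j$ is zero, and $de^{-\lambda d}\le1/(e\lambda)$ for all $d\ge0$. Hence

$$
0\le\max x-\mathrm{bolt}_\lambda(x)=\frac{\sum_jd_je^{-\lambda d_j}}{\sum_je^{-\lambda d_j}}\le\varepsilon.\tag{14}
$$

Let $b=\max_i\|V_i^c-V^{c'}_{i,0}\|_\infty$. We claim that, for all $t$,

$$
-\gamma^tb\le V_i^c-V^{c'}_{i,t}\le\frac{\varepsilon}{1-\gamma}+\gamma^tb.\tag{15}
$$

This holds at $t=0$. If it holds at $t$, then (7) and (8) give

$$
-\gamma^{t+1}b\le Q_i^c-Q^{c'}_{i,t}\le\frac{\gamma\varepsilon}{1-\gamma}+\gamma^{t+1}b.\tag{16}
$$

The difference of the two maxima over actions obeys the same bounds, and adding (14) gives (15) at $t+1$. Letting $t\to\infty$ proves (12).

Finally, sum (16) over $i$ at $(s_i,\alpha_i)$ and subtract the result from (9):

$$
-\frac{\gamma M\varepsilon}{1-\gamma}-M\gamma^{t+1}b\le\sum_iQ^{c'}_{i,t}(s_i,\alpha_i)-Q^*(\mathbf s,\mathbf a)\le\gamma\frac{M-1}{M(1-\gamma)}C_s+M\gamma^{t+1}b.
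$$

Letting $t\to\infty$ proves (13). □

The original bounds have $\log(3)/\lambda$ in place of $\varepsilon$, and a sum in place of the maximum on the right of (13). Since $2/e<1<\log3$, Proposition 2 implies all three, in particular at the tuned parameter $\lambda^*$ used there.

## 5 An Example Attaining the Bound

Step 2 indicates that the worst case is a system with exactly one replacement per period. Take $L_i=2$ for all $i$. Let component 1 fail in every period, and let the other components never leave state 1. The system then remains in state $\mathbf s=(2,1,\dots,1)$ under every policy. The action $\mathbf a=(1,0,\dots,0)$ maximizes both $R$ and $\widetilde R$ in this state, so

$$
V^*(\mathbf s)=-\frac{C_b+C_s}{1-\gamma},\qquad W(\mathbf s)=-\frac{C_b+C_s/M}{1-\gamma}.\tag{17}
$$

By (11), the upper bound in (9) holds with equality for every $M$, $C_s$ and $\gamma$.

If retained components are required to degrade strictly, let components $2,\dots,M$ instead advance one level per period and fail at level $L$. Under either reward, every policy still pays at least the per-period cost in (17). From the state following $(\mathbf s,\mathbf a)$, replacing only failed components pays exactly that cost for $L-2$ periods, and at most $MC_b+C_s$ per period afterward. The two values at that state thus tend to those in (17) as $L\to\infty$, and the constant remains best possible.

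## 6 Conclusion

We have shown that the CW-MDP values add up to the optimal value of the maintenance problem in which the setup charge $C_s\max_ia_i$ is replaced by $(C_s/M)\sum_ia_i$. The error bound of Bansal et al. (2025) is the largest possible discounted difference between these charges after the first period. This view also gives the sign of the error and identifies the worst case. Since the constant is attained, a smaller bound must use further information about the system, such as how often replacements occur and how often they coincide.

## 7 Data Availability Statement

No data were generated or analyzed in this work.

## References

Adelman, D. and Mersereau, A. J. (2008). Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3):712–727.

Andersen, J. F., Andersen, A. R., Kulahci, M., and Nielsen, B. F. (2022). A numerical study of Markov decision process algorithms for multi-component replacement problems. *European Journal of Operational Research*, 299(3):898–909.

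Atkins, D. R. and Iyogun, P. O. (1988). Periodic versus "can-order" policies for coordinated multi-item inventory systems. *Management Science*, 34(6):791–796.

Bansal, V., Chen, Y., and Zhou, S. (2025). Component-wise Markov decision process for solving condition based maintenance of large multi-component systems with economic dependence. *IISE Transactions*, 57(2):158–171.

El Shar, I. and Jiang, D. (2023). Weakly coupled deep Q-networks. *Advances in Neural Information Processing Systems*, 36. arXiv:2310.18803.

Hawkins, J. T. (2003). *A Lagrangian decomposition approach to weakly coupled dynamic optimization problems and its applications*. PhD thesis, Massachusetts Institute of Technology.

Kearns, M. and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232.

Pan, L., Cai, Q., Meng, Q., Chen, W., Huang, L., and Liu, T.-Y. (2019). Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926.

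Puterman, M. L. (2014). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons.

Song, Z., Parr, R. E., and Carin, L. (2019). Revisiting the softmax Bellman operator: New benefits and new perspective. In *International Conference on Machine Learning*. arXiv:1812.00456.

Viswanathan, S. (2007). An algorithm for determining the best lower bound for the stochastic joint replenishment problem. *Operations Research*, 55(5):992–996.
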